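# Unbiased Regression Adjustment at the Minimax Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression adjustment reduces the variance of a randomized experiment, but the standard adjusted estimator is biased, and its guarantees deteriorate as covariates are added. We determine how closely an exactly unbiased procedure can match an oracle that knows the best regression fits, in finite samples and for arbitrary potential outcomes. If the largest leverage score $h$ is below an absolute constant, the optimal variance ratio is $1+\Theta(h)$, whatever the numbers of units and covariates. When $h\log(n/h)\to0$ for $n$ units, the ratio is $1+(1+o(1))h$, and a polynomial time design attains it. With evenly spread leverage, this design is optimal even among biased procedures, and independent coin flips have at least twice its excess under every estimator. The bounds in terms of $h$ also cover ridge and kernel adjustment.

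## 1 Introduction

An experimenter has $n$ units with known covariates and unknown, fixed potential outcomes $y^+,y^-\in\mathbb R^n$. She draws an assignment $z\in\{\pm1\}^n$, observes $y_i^{z_i}$ for each unit, and estimates the average treatment effect $\tau=\frac1n\mathbf 1^\top(y^+-y^-)$. A *procedure* is a random assignment together with a possibly random estimator $\hat\tau$. Both are drawn before any outcome is seen.

The covariates enter through a hat matrix $0\preceq H\preceq I$. For least squares on $X\in\mathbb R^{n\times d}$, this is the projection onto the column space of $X$. For kernel ridge regression it is $K(K+\lambda I)^{-1}$. Put $Q=I-H$ and $\|y\|_Q^2=y^\top Qy$, which is the optimal (penalized) regression loss of $y$. Define

$$V=\frac{\|y^++y^-\|_Q^2}{n^2}\ \le\ \bar V=\frac{2\|y^+\|_Q^2+2\|y^-\|_Q^2}{n^2}.$$

For least squares, $V$ is the variance of an oracle that knows the fits $Hy^\pm$, flips independent fair coins, and applies the Horvitz–Thompson estimator to the residuals. The quantity $\bar V$ is Neyman's bound on that variance. The two agree when the individual effects are linear in the covariates.

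The price of not knowing the fits is

$$\rho(H)=\inf\{\rho:\ \text{some procedure has }\mathbb E\hat\tau=\tau\text{ and }\operatorname{Var}\hat\tau\le\rho\bar V\text{ for all }y^+,y^-\}.$$

There is no additive error in this definition, so the estimate must be exact whenever the regression is.

**Contributions.** Since Freedman's critique [7], a central question has been how much of the oracle's precision randomization alone can deliver, and with how many covariates. We answer its finite-sample minimax form in terms of the maximum leverage $h=\max_iH_{ii}$.

- We give a polynomial time unbiased procedure with ratio $1+h+O(h\sqrt{h\log(2n/h)})$, provided that $h\log(2n/h)$ is below a constant (Theorem 2).
- We prove $\rho(H)\le1+O(h)$ assuming only that $h$ is below a constant (Theorem 3). This permits linearly many covariates. The proof is non-constructive.
- We prove $\rho(H)\ge1/(1-h)$ for every $H$ (Theorem 7). Consequently, $\rho(H)\to1$ if and only if $h\to0$.

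We also show that neither classical randomization nor the standard estimator is enough (Theorem 7 and Proposition 8).

### 1.1 Connections and implications

**Adjustment with many covariates.** Lin [11] showed that fitting least squares separately in each arm is asymptotically harmless for fixed $d$. Under regularity conditions, Lei and Ding [10] extended this to $d=o(\sqrt n)$, and to nearly $n^{2/3}$ after a bias correction. Lu, Yang and Wang [12] reach $d=o(n)$ with a debiased estimator, and also treat $d\asymp n$ with an additional variance term. Kelley and Wager [18] compare adjustments at second order. These are asymptotic results under classical randomization. Ours hold for every pair of outcome vectors and optimize the design as well.

**Exact unbiasedness.** Bias can be removed by explicit corrections [3], or by predicting each unit from other units [1, 16, 17]. We use the second idea, known as cross-fitting. It does not by itself give a finite ratio, because a random training fold can be singular.

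**Balancing designs.** The closest non-asymptotic result is the Gram–Schmidt walk design of Harshaw, Sävje, Spielman and Zhang [8]. For ridge regression it gives variance at most $(1+\max_iK_{ii}/\lambda)V$ with fixed Horvitz–Thompson weights. This factor diverges as $\lambda\to0$. We allow other weights and replace $\max_iK_{ii}/\lambda$ by the smaller quantity $h$, which remains meaningful at $\lambda=0$. Ghadiri et al. [5] combine that design with adjustment and obtain bounds with constant-factor and additive losses. Like the Gram–Schmidt walk and the cube method [4], our designs pass through fractional assignments. Hull [6] optimizes design and estimator jointly for a different class, that of bounded outcomes.

**Notation.** Assume $0<h<1$. The letter $C$ denotes absolute constants, $\circ$ is the entrywise product, and $I_S=\operatorname{Diag}(\mathbf 1_S)$. Let $U=H^{1/2}$ have columns $u_i$, so that $\|u_i\|^2\le h$. Put $r^a=Qy^a$ for $a=\pm$, and $r=r^++r^-$. Since $Q^2\preceq Q$, we have $\|r\|^2\le n^2V$ and $\|r^a\|^2\le n^2\bar V$.

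If a centered random vector $c$ has covariance $\Sigma\preceq\alpha I$, the Schur product theorem gives

$$\mathbb E[\operatorname{Diag}(c)H\operatorname{Diag}(c)]=\Sigma\circ H\preceq\alpha hI.\tag{1}$$

## 2 Polynomial-time Adjustment with the Optimal Constant

Our first design starts from a fractional assignment that is balanced and already close to a vertex of the cube. Regression is used only to correct the small noise created by rounding it. We analyze the rounding in general, because Section 3 needs it too.

### 2.1 Rounding

For weights $\omega\in\mathbb R^n_{\ge0}$, let $A(\omega)=U\operatorname{Diag}(\omega-\mathbf 1)U$. When $I+A(\omega)$ is invertible, the weighted regression fit is

$$P_\omega y=U(I+A(\omega))^{-1}U\operatorname{Diag}(\omega)\,y.$$

It reads $y$ only on the support of $\omega$. Expanding $(I+A(\omega))Uy$ shows that

$$P_\omega y=Hy+U\Delta,\qquad\Delta=(I+A(\omega))^{-1}b,\qquad b=U\operatorname{Diag}(\omega-\mathbf 1)Qy.\tag{2}$$

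Fix $T\subseteq[n]$, a threshold $\kappa>0$, and a random $x\in[-1,1]^n$ with $|x_i|=1$ outside $T$. Given $x$, draw independent signs $z_i$ with means $x_i$. Put $\eta=z-x$ and $v_i=1-x_i^2$. Independently draw uniform fold labels $\phi_i\in\{\pm1\}$ for $i\in T$, and set $\phi_i=0$ elsewhere.

For an arm $a=\pm$ and a fold $t=\pm$, the training weights are

$$\omega^{a,t}=(\mathbf 1+az)\circ(\mathbf 1+t\phi).$$

Call the fit $(a,t)$ *regular* if $I+A(\omega^{a,t})\succeq\kappa I$. In that case let $P^{a,t}=P_{\omega^{a,t}}$, and let $\Delta^{a,t}$ be given by (2) with $y=y^a$. Otherwise let $P^{a,t}=H$ and $\Delta^{a,t}=0$.

Let $\eta^t$ agree with $\eta$ on the held-out fold $\{i:\phi_i=-t\}$ and vanish elsewhere. Define the linear forms

$$L^a(y)=(\mathbf 1+az)^\top y-a\sum_t(\eta^t)^\top P^{a,t}y.$$

If all four fits are regular, $L^a(y^a)$ involves only outcomes observed under $z$. In all cases, (2) gives

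$$L^+(y^+)-L^-(y^-)=n\tau+x^\top(y^++y^-)+Z,\qquad Z=\eta^\top r-\sum_{a,t}(\eta^t)^\top U\Delta^{a,t}.\tag{3}$$

**Lemma 1 (Rounding).** *Suppose that $v_i\le\nu$ for all $i$, that $\operatorname{Cov}(v)\preceq\nu^2I$, and that for all $a,t$,*

$$\mathbb E\|\Delta^{a,t}\|^2\le Ch\|r^a\|^2,\qquad\|\mathbb E\Delta^{a,t}\|\le Ch\|r^a\|.\tag{4}$$

*Then $\mathbb E[Z\mid x]=0$ and $n^{-2}\,\mathbb EZ^2\le(\max_i\mathbb Ev_i)V+C'\nu h\bar V$, where $C'$ depends only on $C$.*

Cauchy–Schwarz alone would give an error of order $\nu\sqrt h$. The proof in Appendix A computes the cross term in order to reach $\nu h$.

### 2.2 The design

Discarding assignments with irregular fits would introduce bias. Instead, we keep the forms $L^\pm$ and estimate them by a fallback experiment.

For four disjoint sets $S_k^t$ ($k=1,2$; $t=\pm$), put $\chi_k=\mathbf 1_{S_k^+}-\mathbf 1_{S_k^-}$. If $s_1,s_2$ are signs, the assignment $s_1\chi_1+s_2\chi_2$ places $S_k^{as_k}$ in arm $a$.

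**Algorithm 1.** Let $\epsilon=2\sqrt{h\log(2n/h)}$.

1. Draw uniform $\sigma\in\{\pm1\}^n$ until $\|\sigma-Q^{1/2}\sigma\|_\infty\le\epsilon$. Set $x=Q^{1/2}\sigma/(1+\epsilon)$.
2. Round $x$ as in Section 2.1, with $T=[n]$ and $\kappa=1/2$.
3. If all four fits are regular, assign $z$ and return $\hat\tau=(L^+(y^+)-L^-(y^-))/n$.
4. Otherwise, draw uniform partitions of $[n]$ into four sets $S_k^t$ until each set $S$ has $\|A(4\mathbf 1_S)\|\le1/2$. Assign $z'=s_1\chi_1+s_2\chi_2$, with independent uniform signs $s_1,s_2$.
5. For $i\in S_k^+\cup S_k^-$, let $\hat y_i^a=(P_{4\mathbf 1_S}y^a)_i$ with $S=S_{3-k}^{as_{3-k}}$. Put $\tilde y_i^a=(1+az_i')y_i^a-az_i'\hat y_i^a$, and return $\hat\tau=(L^+(\tilde y^+)-L^-(\tilde y^-))/n$.

**Theorem 2 (Optimal constant).** *If $h\log(2n/h)\le2^{-12}$, Algorithm 1 is unbiased, and for all potential outcomes,*

$$\operatorname{Var}\hat\tau\le(1+h)V+Ch\sqrt{h\log(2n/h)}\;\bar V.$$

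With $\gamma=1/(1+\epsilon)$, the fractional assignment contributes about $\gamma^2V$ to the variance. Rounding contributes about $(1-\gamma^2(1-h))V$. The two add up to at most $(1+h)V$. Estimating the fits costs only $O(\epsilon h)\bar V$, since every $v_i$ is $O(\epsilon)$. Appendix B gives the full proof.

**Complexity.** Each rejection step takes at most two trials in expectation. The algorithm needs one spectral decomposition and $O(n^3)$ further arithmetic operations in expectation. For least squares, $Q^{1/2}=Q$, and the expected cost is $O(nd^2)$.

## 3 Spectral Partitions and Linearly Many Covariates

When $h\log n$ is large, random folds can be singular with probability close to one. We therefore reserve a few units whose assignment guarantees regularity.

**Theorem 3 (No logarithm).** *If $h\le10^{-5}$, there is an unbiased procedure with $\operatorname{Var}\hat\tau\le V+Ch\bar V$ for all potential outcomes.*

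The reserved units are assigned in whole blocks, and this correlation could inflate the variance by a factor of order $h^2n$. The main step is to remove this inflation. We do so first for a fixed second-moment matrix of the outcomes, and then for all outcomes by convex separation.

We use the following refinement of the Kadison–Singer theorem of Marcus, Spielman and Srivastava [13].

**Proposition 4 (Kyng, Luh and Song [9]).** *For any vectors $f_1,\dots,f_n$, there are signs $s_i$ with $\|\sum_is_if_if_i^\top\|\le4\|\sum_i(f_if_i^\top)^2\|^{1/2}$.*

Repeated halving, as in [14], turns this into a partition.

**Lemma 5.** *Write $F_S=\sum_{i\in S}f_if_i^\top$. Suppose that $F_{[n]}\preceq I$ and $\|f_i\|^2\le\delta$ for all $i$. If $m$ is a power of two with $m\delta\le10^{-4}$, then $[n]$ has a partition into $m$ sets $S$ with $\|mF_S-F_{[n]}\|\le1/4$.*

*Proof.* Split each current set by the signs of Proposition 4. Let $\alpha_j$ be the largest value of $\|2^jF_S-F_{[n]}\|$ after $j$ rounds. Since $\sum_{i\in S}(f_if_i^\top)^2\preceq\delta F_S$, we have

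$$\alpha_0=0,\qquad\alpha_{j+1}\le\alpha_j+4\sqrt{2^j\delta(1+\alpha_j)}.$$

Induction and a geometric sum give $\alpha_j\le11\sqrt{m\delta}<1/4$ for $2^j\le m$. ∎

### 3.1 Anchor systems

Let $m$ be the largest power of two with $2hm\le10^{-4}$. Then $m\ge4$ and $h\le1/m\le Ch$. An *anchor system* consists of:

- four disjoint sets $S_k^t$, each satisfying $\|A(m\mathbf 1_{S_k^t})\|\le1/2$;
- four vectors $\xi_k^t\in\operatorname{range}(Q)$, where $\xi_k^t$ agrees with $\chi_k$ outside $S_{3-k}^t$.

Thus $\xi_k^t$ offsets the imbalance of pair $k$ by reweighting one set of the other pair.

**Proposition 6.** *There is a finitely supported distribution on anchor systems with $\mathbb E\sum_{k,t}\xi_k^t(\xi_k^t)^\top\preceq ChQ$.*

*Proof.* Fix $R\succeq0$ with $\operatorname{tr}(QR)=1$. We first construct one anchor system with

$$\sum_{k,t}(\xi_k^t)^\top R\,\xi_k^t\le C_1h,\tag{5}$$

for an absolute constant $C_1$.

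*Step 1: weights.* Let $p_i^0=(QRQ)_{ii}+1/n$, so that $\sum_ip_i^0\le2$. The nonnegative matrix $H\circ H$ has column sums at most $h$. Hence $p=\sum_{j\ge0}(H\circ H/2h)^jp^0$ is a positive vector with

$$\sum_ip_i\le4,\qquad\sum_jH_{ij}^2p_j+h(QRQ)_{ii}\le2hp_i.\tag{6}$$

*Step 2: a second hat matrix.* Let $D=\operatorname{Diag}(p)$. Equip $\mathcal V=\operatorname{range}(Q)$ with the Hilbert norm $\|\xi\|_{\mathcal V}^2=\xi^\top(D+hR)\xi$. The map $J\xi=D^{1/2}\xi$ is a contraction from $\mathcal V$ to Euclidean $\mathbb R^n$. Therefore $G=I-JJ^*$ satisfies $0\preceq G\preceq I$.

By (6), $\|Qe_i\|_{\mathcal V}^2\le p_i(Q_{ii}^2+2h)$. Since $Q_{ii}^2+2h\ge1$,

$$1-G_{ii}=\sup_{0\ne\xi\in\mathcal V}\frac{p_i\xi_i^2}{\|\xi\|_{\mathcal V}^2}\ge\frac{Q_{ii}^2}{Q_{ii}^2+2h}\ge1-2h.$$

*Step 3: the sets.* Let $W=G^{1/2}$ have columns $w_i$. The concatenated vectors $(u_i,w_i)/\sqrt2$ have Gram matrix $(H+G)/2\preceq I$ and squared norms at most $2h$. Lemma 5 gives a partition into $m$ sets, each satisfying

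$$\|A(m\mathbf 1_S)\|\le\tfrac12,\qquad\|mWI_SW-G\|\le\tfrac12.\tag{7}$$

Let the $S_k^t$ be the four sets of least $p$-weight. Their total weight is at most $16/m$.

*Step 4: the vectors.* Fix $k,t$, and put $S=S_{3-k}^t$ and $q_0=D^{1/2}\chi_k$. Define

$$\theta=(I-G+mWI_SW)^{-1}Wq_0,\qquad q=q_0-mI_SW\theta,\qquad\psi=q+W\theta,\qquad\xi=J^*\psi.$$

Then $Wq=(I-G)\theta$, so $W\psi=\theta$ and $J\xi=(I-G)\psi=q$. Hence $\xi=D^{-1/2}q$ lies in $\operatorname{range}(Q)$ and agrees with $\chi_k$ outside $S$. Moreover,

$$h\,\xi^\top R\xi=\|\xi\|_{\mathcal V}^2-\|J\xi\|^2=\psi^\top G(I-G)\psi\le\|\theta\|^2.$$

By (7), the inverse defining $\theta$ has norm at most $2$. Also $\|Wq_0\|^2\le(3/m)\|q_0\|^2$, because $q_0$ is supported on two sets of the partition. It follows that $\|\theta\|^2\le192/m^2\le Ch^2$. Taking $\xi_k^t=\xi$ proves (5).

*Step 5: separation.* Work on $\operatorname{range}(Q)$, where $Q$ is invertible. Let $\mathcal C$ be the convex hull of the matrices $\sum_{k,t}\xi_k^t(\xi_k^t)^\top$ over all anchor systems. Suppose that $\mathcal C$ misses the open convex set $\{\Gamma:\Gamma\prec2C_1hQ\}$. A separating hyperplane then gives $R\succeq0$ with $\operatorname{tr}(QR)=1$ and $\operatorname{tr}(R\Gamma)\ge2C_1h$ for all $\Gamma\in\mathcal C$. This contradicts (5). ∎

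### 3.2 The design

*Proof of Theorem 3.* Draw an anchor system from Proposition 6 and independent uniform signs $s_1,s_2$. Let $T$ be the complement of the four sets. Round $x=s_1\chi_1+s_2\chi_2$ as in Section 2.1, with $\kappa=1/m$.

Every fit is regular. Indeed, $\omega^{a,t}\ge2\mathbf 1_S$ for $S=S_1^{as_1}$, so

$$I+A(\omega^{a,t})\succeq Q+2UI_SU\succeq\tfrac2m\big(I+A(m\mathbf 1_S)\big)\succeq\tfrac1mI.\tag{8}$$

Assign $z$ and return

$$n\hat\tau=L^+(y^+)-L^-(y^-)+\sum_{a,k}s_k\big(\xi_k^{as_{3-k}}-\chi_k\big)^\top y^a.$$

The vector multiplying $y^a$ in the last sum is supported on a set assigned to arm $a$, so $\hat\tau$ is observable. By (3),

$$n(\hat\tau-\tau)=\sum_{a,k}s_k\big(\xi_k^{as_{3-k}}\big)^\top y^a+Z.$$

Each term in the sum is $s_k$ times a quantity independent of $s_k$. The sum therefore has mean zero, and Proposition 6 bounds its second moment by $Chn^2\bar V$.

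Condition on the anchor system. Then $v=\mathbf 1_T$ is deterministic, and Appendix C verifies (4). Lemma 1 with $\nu=1$ gives $\mathbb EZ^2\le n^2(V+Ch\bar V)$. Finally, $Z$ has mean zero given the system and $s_1,s_2$. Thus $\hat\tau$ is unbiased and the two variances add. ∎

## 4 Lower Bounds

**Theorem 7.**

*(a) For every $H$, $\rho(H)\ge1/(1-h)$.*

*(b) Let $H$ be a projection of rank $d<n$ with $H\mathbf 1=\mathbf 1$. If a procedure, possibly biased, has $\mathbb E(\hat\tau-\tau)^2\le\rho\bar V$ for all outcomes, then*

$$\rho\ge\frac{n^2}{(n-d)\,\mathbb E[z^\top Qz]}\ge\frac n{n-d}.$$

Part (b) uses the classical precision $z^\top Qz$ of a design in the Gaussian linear model; see, for example, [2].

*Proof.* (a) Consider an unbiased procedure with finite ratio. On zero outcomes it must return zero almost surely. Let $g$ be the random value it returns when the observed vector is $e_i$. Unbiasedness at $(y^+,y^-)=(e_i,0)$ and $(0,e_i)$ gives

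$$\mathbb E[g\mathbf 1_{z_i=1}]=1/n,\qquad\mathbb E[g\mathbf 1_{z_i=-1}]=-1/n.$$

At $(e_i,e_i)$, the variance is therefore $\mathbb Eg^2\ge(\mathbb E[gz_i])^2=4/n^2$, while $\bar V=4(1-H_{ii})/n^2$.

(b) Take $y^\pm=H\beta+g\pm\tau\mathbf 1/2$, with independent $g\sim N(0,I)$, $\beta\sim N(0,\lambda I)$ and $\tau\sim N(0,\lambda)$. Then $\mathbb E\bar V=4(n-d)/n^2$. The observation is $H\beta+g+\tau z/2$, so the posterior variance of $\tau$ is

$$\big(\lambda^{-1}+z^\top(I+\lambda H)^{-1}z/4\big)^{-1}.$$

Its expectation is at most $\rho\,\mathbb E\bar V$. Apply Jensen's inequality and let $\lambda\to\infty$. The last inequality of the theorem follows from $z^\top Qz\le n$. ∎

In the setting of (b), suppose that $h=(1+o(1))d/n$ and $d\log n=o(n)$. Theorems 2 and 7 show that the minimax ratio over all procedures is

$$1+(1+o(1))\,d/n.$$

Independent fair coins have $\mathbb E[z^\top Qz]=n-d$, which forces $\rho\ge1+2d/n$. Complete randomization with equal arms similarly forces $\rho\ge n(n-1)/(n-d)^2$.

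Changing only the design is not enough either. Lin's estimator fits least squares in each arm and subtracts the fitted population means.

**Proposition 8.** *For every odd $\ell\ge3$ and every $n$ divisible by $2\ell$, there are covariates, including an intercept, with $h\le2/\ell$ and the following property. Under every design with two full-rank arms of equal size, Lin's estimator has mean squared error at least $1/(512\ell^4)$ for some $\{0,1\}$-valued outcomes.*

For a large fixed $\ell$, this error does not vanish as $n\to\infty$. On the same instances, Theorem 3 gives variance $O(1/n)$. The proof is in Appendix D.

## 5 Conclusion

The maximum leverage determines the price of unbiased covariate adjustment. The price is $1+\Theta(h)$ throughout the range $h\le10^{-5}$, and the coefficient of $h$ is asymptotically one when $h\log(n/h)\to0$.

We have not proved the sharp coefficient or a polynomial running time without the logarithmic condition. Nor have we optimized the constant $10^{-5}$. Some such restriction is necessary: for generic covariates with $d>n/2$, one arm is always too small to determine the mean of a linear outcome, and $\rho(H)=\infty$.

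## A Rounding

*Proof of Lemma 1.* Fix $a,t$, and write $\Delta=\Delta^{a,t}$ and $Y=(\eta^t)^\top U\Delta$. Condition on $x$, $\phi$, and all $z_i$ with $\phi_i\ne-t$. This fixes $\Delta$. The remaining $\eta_i$ are independent and centered, with variances $v_i$. It follows that $\mathbb E[Y\mid x]=0$, and hence $\mathbb E[Z\mid x]=0$. The same conditioning gives

$$\mathbb EY^2\le\nu\,\mathbb E\|\Delta\|^2,\qquad\mathbb E[(\eta^\top r)Y]=\mathbb E\langle g,\Delta\rangle,$$

where, since $v$ vanishes outside $T$,

$$g=\sum_{i:\phi_i=-t}v_ir_iu_i=\tfrac12U(v\circ r)-\tfrac t2U(\phi\circ v\circ r).$$

We have $\|\mathbb Eg\|\le\nu\|r\|$. The vectors $v-\mathbb Ev$ and $\phi\circ v$ are centered, and each has covariance at most $\nu^2I$. So (1) gives $\mathbb E\|g-\mathbb Eg\|^2\le\nu^2h\|r\|^2$. Using (4),

$$|\mathbb E\langle g,\Delta\rangle|\le\|\mathbb Eg\|\,\|\mathbb E\Delta\|+\sqrt{\mathbb E\|g-\mathbb Eg\|^2\;\mathbb E\|\Delta\|^2}\le(C+\sqrt C)\,\nu h\|r\|\|r^a\|.$$

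Finally, $\mathbb E(\eta^\top r)^2=\sum_i(\mathbb Ev_i)r_i^2$. Expand $Z^2$ and sum these bounds over the four pairs $(a,t)$. ∎

## B Analysis of Algorithm 1

*Proof of Theorem 2.* Put $\gamma=1/(1+\epsilon)$ and $B=I-Q^{1/2}$. The hypothesis gives $\epsilon\le1/32$.

*The fractional assignment.* Since $B^2\preceq B\preceq H$, each row of $B$ has squared norm at most $h$. By Hoeffding's inequality, one trial in Step 1 is rejected with probability

$$\pi\le2ne^{-\epsilon^2/(2h)}=h^2/(2n).$$

The acceptance event is invariant under $\sigma\mapsto-\sigma$, so $\mathbb Ex=0$. On that event, $\frac{1-\epsilon}{1+\epsilon}\le|x_i|\le1$. We may therefore take $\nu=4\epsilon$.

Before conditioning, $Q^{1/2}\sigma$ has covariance $Q$, and its squared entries are at most $n$. Hence

$$\mathbb Exx^\top\preceq\frac{\gamma^2}{1-\pi}Q\preceq(\gamma^2+h^2)Q,\qquad\mathbb Ev_i\le1-\gamma^2(Q_{ii}-n\pi)\le1-\gamma^2+h+h^2.\tag{9}$$

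Again before conditioning, the vector of squared entries of $Q^{1/2}\sigma$ has covariance $2(Q\circ Q-N^2)$, where

$$N=Q^{1/2}\circ Q^{1/2}=I-2\,I\circ B+B\circ B\succeq(1-2h)I.$$

As $Q\circ Q\preceq I$, this covariance is at most $8hI$. Conditioning on acceptance at most doubles any variance. Thus $\operatorname{Cov}(v)\preceq16hI\preceq\nu^2I$.

*Regularity.* Let $c_i$ be independent centered scalars with $|c_i|\le2$. Since $\sum_i(u_iu_i^\top)^2\preceq hI$, the matrix Hoeffding inequality [15, Theorem 1.3] gives

$$\Pr\Big(\Big\|\sum_ic_iu_iu_i^\top\Big\|\ge\tfrac18\Big)\le2ne^{-1/(2048h)}\le\frac{h^2}{2n}.\tag{10}$$

Decompose

$$\omega^{a,t}-\mathbf 1=a\gamma\sigma-a\gamma B\sigma+a\eta+t\phi\circ(\mathbf 1+az).$$

The second term contributes at most $\epsilon$ to $\|A(\omega^{a,t})\|$. Apply (10) to the first term, losing a factor of two for acceptance. Apply it to the third term given $x$, and to the fourth given $z$. A union bound shows that some fit is irregular with probability $\pi'\le8h^2/n$.

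For a set $S$ in Step 4, the vector $4\mathbf 1_S-\mathbf 1$ has the law of $\sigma'+\phi'\circ(\mathbf 1+\sigma')$, with independent uniform sign vectors $\sigma',\phi'$. By (10), each trial there succeeds with probability at least $1/2$.

*Verification of (4).* The vector $\omega^{a,t}-\mathbf 1$ is centered and has covariance

$$\mathbb Exx^\top+\operatorname{Diag}(\mathbb Ev)+2I\preceq5I.$$

Abbreviate $A=A(\omega^{a,t})$ and $\Delta=\Delta^{a,t}$, and take $b$ as in (2). By (1),

$$\mathbb Eb=0,\qquad\mathbb E\|b\|^2\le5h\|r^a\|^2,\qquad\mathbb EA^2\preceq5hI.$$

Since $\kappa=1/2$, we get $\mathbb E\|\Delta\|^2\le20h\|r^a\|^2$. Cauchy–Schwarz against a unit vector gives

$$\|\mathbb E[A\Delta]\|\le\|\mathbb EA^2\|^{1/2}(\mathbb E\|\Delta\|^2)^{1/2}.\tag{11}$$

Now $\Delta=b\mathbf 1_{\rm regular}-A\Delta$ and $\|b\|\le3\|r^a\|$. Therefore $\|\mathbb E\Delta\|\le(3\pi'+10h)\|r^a\|$, which proves (4).

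By (3), (9) and Lemma 1, the quantity $\tilde\tau=(L^+(y^+)-L^-(y^-))/n$ has mean $\tau$ and

$$\operatorname{Var}\tilde\tau\le(1+h+2h^2)V+C\epsilon h\bar V.$$

*The fallback.* For $i\in S_k^+\cup S_k^-$,

$$\tilde y_i^a-y_i^a=as_k\chi_{k,i}(y_i^a-\hat y_i^a),$$

and $\hat y_i^a$ does not depend on $s_k$. Thus $\hat\tau$ has conditional mean $\tilde\tau$ given Steps 1 and 2, so it is unbiased.

By (2), $\|y^a-P_{4\mathbf 1_S}y^a\|\le7\|r^a\|$, and so $\|\tilde y^a-y^a\|\le14\|r^a\|$. Since $\|P^{a,t}\|\le8$, the form $L^a$ has norm at most $34\sqrt n$. The fallback therefore adds at most $C\pi'n\bar V\le Ch^2\bar V$ to the variance. As $h\le\epsilon$, the theorem follows. ∎

## C Moment Bounds with Anchors

We verify (4) for the design of Section 3.2. Fix the anchor system and $a,t$, and abbreviate $A,b,\Delta$ as in (2).

Write $A=\sum_jc_jF_j$, with one term for each unit of $T$ and one for each anchor pair. The matrices $F_j$ are $u_ju_j^\top$ and $U\operatorname{Diag}(\chi_k)U$, respectively. The scalars $c_j$ are independent and centered, with $|c_j|\le3$.

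The definition of an anchor system gives

$$\|U\operatorname{Diag}(\chi_k)U\|\le1/m,\qquad\|U(\chi_k\circ r^a)\|^2\le(3/m)\|r^a\|^2.$$

Consequently,

$$\sum_jF_j^2\preceq ChI,\qquad\mathbb EA^2\preceq ChI,\qquad\mathbb Eb=0,\qquad\mathbb E\|b\|^2\le Ch\|r^a\|^2.$$

Let $\mathcal P_k$ be the span of the vector-valued functions that depend on at most $k$ of the $c_j$. We claim that

$$\|Af\|_{L^2}\le C\sqrt{(k+1)h}\,\|f\|_{L^2}\qquad\text{for }f\in\mathcal P_k.\tag{12}$$

Let $E_j$ average over $c_j$, and put $D_j=\mathrm{Id}-E_j$. The Hoeffding decomposition gives $\sum_j\|D_jf\|_{L^2}^2\le k\|f\|_{L^2}^2$. Put $g=Af\in\mathcal P_{k+1}$. Since $c_j$ is centered, $\mathbb E\langle E_jg,c_jF_jE_jf\rangle=0$. Hence

$$\begin{aligned}\|g\|_{L^2}^2&=\sum_j\Big(\mathbb E\langle D_jg,c_jF_jf\rangle+\mathbb E\langle F_jE_jg,c_jD_jf\rangle\Big)\\&\le3\big(\sqrt{k+1}+\sqrt k\big)\Big\|\sum_jF_j^2\Big\|^{1/2}\|f\|_{L^2}\|g\|_{L^2}.\end{aligned}$$

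The inequality uses Cauchy–Schwarz and $\|F_jE_jg\|_{L^2}\le\|F_jg\|_{L^2}$. This proves (12).

Now $b\in\mathcal P_1$, and

$$\Delta=b-Ab+(I+A)^{-1}A^2b.$$

By (8), $\|(I+A)^{-1}\|\le m\le1/h$. Two applications of (12) give $\|A^2b\|_{L^2}\le Ch\|b\|_{L^2}$, which cancels this factor. Therefore

$$\|\Delta\|_{L^2}\le C\|b\|_{L^2}\le C\sqrt h\,\|r^a\|.$$

Finally, $\mathbb E\Delta=-\mathbb E[A\Delta]$, and (11) gives $\|\mathbb E\Delta\|\le Ch\|r^a\|$. ∎

## D Least Squares Adjustment

*Proof of Proposition 8.* Divide half of the units into $q=n/(2\ell)$ blocks of size $\ell$. Use an intercept and one covariate per block. That covariate is $\pm1$ on its block, sums to one, and vanishes elsewhere. Orthogonalizing the intercept against the other columns gives

$$h\le\frac1\ell+\frac{(1+1/\ell)^2}{n-q/\ell}\le\frac2\ell.$$

Let $f$ be the indicator of the union of the blocks, so that its population mean is $1/2$. Consider one arm. Suppose it has $n_k$ units in block $k$, with covariate sum $c_k$, and $n_0$ units outside the blocks. Put

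$$\theta=2n_0/n,\qquad M=\sum_kc_k^2/n_k,\qquad M'=\sum_kc_k/n_k.$$

The $c_k$ are integers, so $M'\le M$. Full rank ensures $n_k>0$ and $M<n/2$.

Regressing $f$ in this arm gives intercept $\alpha=1-n_0/(n/2-M)$ and slopes $(1-\alpha)c_k/n_k$. The fitted population mean is $\hat\mu=\alpha+(1-\alpha)M'/n$. Hence

$$\tfrac12-\hat\mu=\theta\,\frac{n-M'}{n-2M}-\tfrac12\ge\theta\Big(1+\frac Mn\Big)-\tfrac12.$$

Across the two arms, $\theta^++\theta^-=1$. Also $M^++M^-\ge q/\ell$, because $c_k^++c_k^-=1$ for every $k$.

If either $\theta^\pm$ exceeds $3/4$, that arm has error at least $1/4$. Otherwise both are at least $1/4$, and the two errors sum to at least $q/(4\ell n)=1/(8\ell^2)$. Thus every assignment has an arm with error at least $1/(16\ell^2)$. The mean squared errors at the outcomes $(f,0)$ and $(0,f)$ therefore sum to at least $1/(256\ell^4)$. ∎
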